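\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\Cov}{Cov}
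\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title[Exact minimax risk for the smallest Hurst index]
{Exact minimax risk for the smallest Hurst index\\
of multi-sub-fractional Brownian motion\\ with a common scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear trend plus a sum of $m\ge2$ independent sub-fractional Brownian motions with one
unknown scale is observed at $N$ points of a grid of fixed mesh. Likelihood inference in
this model is exact when the Hurst indices are known. We determine how well the smallest
index can be estimated when they are not. If $m$ is known and the indices lie in a compact
subinterval of $(0,1)$, the minimax rate is $N^{-1/(2m)}$. If $m$ is only an upper bound on
the number of components, it drops to $N^{-1/(4m-4)}$. If $m$ is known but the indices range
over $(1/2,1)$, it drops to $N^{-1/(4m-2)}$, the rate of finite mixtures with free weights.
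In the third case, and in the second for $m\ge3$, we find the exact asymptotic constants of
the minimax absolute error and of the shortest confidence interval of fixed length. They
come from a rigidity property: at most two configurations of indices share the moments
that the data determine, so that estimation reduces to a test between two points.
\end{abstract}

\maketitle

\section{Introduction}

The sub-fractional Brownian motion $S^H$ of Bojdecki, Gorostiza and Talarczyk \cite{BGT04},
with index $H\in(0,1)$, is the centred Gaussian process on $[0,\infty)$ with covariance
\begin{equation}\label{eq:cov}
 R_H(s,t)=s^{2H}+t^{2H}-\tfrac12\bigl[(s+t)^{2H}+|s-t|^{2H}\bigr].
\end{equation}
Al-Harby, Mliki and Al-Ohali \cite{AMA26} study a linear trend observed through $m$
independent such processes that share one scale. With the Hurst vector known, they obtain
the exact law of the maximum likelihood estimators of the trend and of the scale, and they
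close by proposing to estimate the Hurst vector as well. The present paper establishes the
limits of that programme.

For one component with stationary increments the Hurst index is estimable at the rate
$N^{-1/2}$ \cite{Dah89}. Ralchenko and Yakovliev \cite{RY24} treat two fractional
components with distinct indices, and Chong, Delerue and Mies \cite{CDM25} give optimal
rates for mixed semimartingales under infill sampling. The work closest to our model is
that of Al-Harby and Mliki \cite{AM26}, on $m$ fractional Brownian motions with a common
scale. For known $m$, on compact sets of distinct indices, they prove asymptotic normality
at the rate $N^{-1/2}$, and they show that the information degenerates when two indices
approach each other. These results do not say what accuracy can be guaranteed without a
separation condition.

For independent observations from a finite mixture, that question has been answered at the
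level of rates. With $m$ atoms and free weights the minimax rate is $N^{-1/(4m-2)}$, by
Heinrich and Kahn \cite{HK18}; see also Wu and Yang \cite{WY20}. With a known number $m$ of
equal weights it is $N^{-1/(2m)}$, by Hundrieser, Manole, Litskevich and Munk
\cite{HMLM25}, who leave the case of unknown $m$ to later work. A common scale is the
analogue of equal weights, so one expects the second rate here. We show that on the range
$(1/2,1)$ used in \cite{AMA26} it is the first that holds. We also go beyond rates and find
the limit of the normalised minimax risk.

Several of our tools are borrowed. Moment matching for lower bounds, and moment comparison
through polynomial interpolation for upper bounds, are the method of \cite{HK18,WY20}.
Counting the sign changes of a difference of distribution functions is classical
\cite{KS66}, and bounding a risk by its hardest two-point subproblem goes back to Le Cam;
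see Donoho and Liu \cite{DL91}. Pairs of measures with $m$ and $m-1$ atoms and $2m-3$ common
moments are used by Gassiat and Naulet \cite{GN26} for the order of a Gaussian mixture.
Our pairs must in addition have prescribed weights on both sides, which relates them to the
Davenport--Zannier polynomials of \cite{Zan95,PZ14}.

\subsection*{The observation scheme and the results}
We observe
\begin{equation}\label{eq:model}
 Y(t)=\mu t+\beta\sum_{r=1}^{j}S^{H_r}(t)
\end{equation}
at the times $t_k=kh$, $k=1,\dots,N$, where $h$ is fixed, the components are independent,
and $\mu$, $\beta$ and the indices are unknown. The target is $\Hmin=\min_rH_r$. For fixed
$m\ge2$ and $0<H_-<H_+<1$ we consider three models, each with its own integer $K$.
\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
Model & components & range of the $H_r$ & $K$ & minimax rate $N^{-1/(2K)}$\\
\midrule
I & $j=m$ & $[H_-,H_+]$ & $m$ & $N^{-1/(2m)}$\\
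II & $1\le j\le m$, unknown & $[H_-,H_+]$ & $2m-2$ & $N^{-1/(4m-4)}$\\
III & $j=m$ & $(H_-,1)$ & $2m-1$ & $N^{-1/(4m-2)}$\\
\bottomrule
\end{tabular}
\end{center}
Model III with $H_-=\frac12$ is the model of \cite{AMA26} with its Hurst vector made unknown.

The last column is Theorem \ref{th:rate}. The main result is Theorem \ref{th:sharp}: in
Model III, and in Model II with $m\ge3$,
\[
 \lim_{N\to\infty}N^{1/(2K)}\inf_{\widehat H}\,\sup\,\E\bigl|\widehat H-\Hmin\bigr|
 =G\Bigl(\frac4{I_*}\Bigr)^{1/(2K)}\max_{z>0}z^{1/K}\Phi(-z),
\]
where the supremum is over the parameters and $\Phi$ is the standard normal distribution
function. Here $I_*$ is an explicit efficient information, and $G$ solves a
finite-dimensional problem on moments that involves only $m$. Neither depends on the mesh.
The same theorem gives the shortest confidence interval of fixed length. We concentrate on
the smallest index because in Model III the largest index and the scale cannot be estimated
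uniformly consistently (Proposition \ref{pr:imposs}).

\section{The model and its covariance}

\subsection{Standing assumptions}

\begin{assumption}\label{as:main}
The mesh $h>0$, the integer $m\ge2$ and the bounds $H_\pm$ are fixed and known. The
parameter $\theta=(\mu,\beta,j,H_1,\dots,H_j)$, with $\mu\in\R$ and $\beta>0$, ranges over one
of Models I, II and III, and $K$ is the corresponding integer.
\end{assumption}

We write $\eps=N^{-1/(2K)}$. Constants $c,C>0$ never depend on $N$ or on $\theta$. In
Models I and II put $J=[H_-,H_+]$ and $\omega(H)=1$. In Model III put $J=[H_-,1]$ and
$\omega(H)=1-H$; this weight accounts for the vanishing of \eqref{eq:cov} at $H=1$. Define
\[
 \sigma^2=\beta^2\sum_r\omega(H_r),\qquad
 \nu=\frac{\sum_r\omega(H_r)\delta_{H_r}}{\sum_r\omega(H_r)} .
\]
Let $\cV$ be the weak closure of the set of these measures $\nu$. In Models I and II that
set is already closed. In Model III the closure is obtained by allowing $H_r\in J$, with
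$\nu=\delta_1$ when all the $H_r$ equal $1$. The least point $\Hmin(\nu)$ of the support always
has mass at least $1/m$, so it is a continuous function on the compact set $\cV$.

For a signed measure $\rho$ let
\[
 M_k(\rho)=\int t^k\,\rho(dt),\qquad \|\rho\|_k=\max_{0\le l\le k}|M_l(\rho)|,\qquad
 \|\rho\|=\|\rho\|_{2m-1}.
\]

\subsection{The covariance structure}
Let $c_H=\frac2\pi\Gamma(2H+1)\sin(\pi H)$ and, for $0<\lambda\le\pi$,
\[
 \zeta_H(\lambda)=\sum_{k\in\Z}|\lambda+2\pi k|^{-2H-1},\qquad
 f_H(\lambda)=\frac{2c_Hh^{2H}}{\omega(H)}\,(1-\cos\lambda)^2\,\zeta_H(\lambda).
\]
In all three models the factor $2c_Hh^{2H}/\omega(H)$ extends to a smooth positive function
on $J$. Put $r_H(k)=\int_0^\pi\cos(k\lambda)f_H(\lambda)\,d\lambda$, and write $f_\rho$ and
$r_\rho$ for the integrals of $f_H$ and $r_H$ against a measure $\rho(dH)$.

\begin{lemma}\label{le:cov}
Let $q_i(\lambda)=(1-\cos i\lambda)/(1-\cos\lambda)$, a polynomial of degree $i-1$ in
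$\cos\lambda$. Then
\begin{equation}\label{eq:gram}
 \Cov\bigl(Y(t_i),Y(t_l)\bigr)=\frac12\int_0^\pi q_i\,q_l\,f_{\sigma^2\nu}\,d\lambda .
\end{equation}
The second differences $Z_i=Y(t_{i+1})-2Y(t_i)+Y(t_{i-1})$, $1\le i<N$, with $t_0=0$, are
centred, and
\begin{equation}\label{eq:TH}
 \Cov(Z_i,Z_l)=\sigma^2\bigl(r_\nu(i-l)+r_\nu(i+l)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Inserting $|t|^{2H}=c_H\int_0^\infty(1-\cos\lambda t)\lambda^{-2H-1}d\lambda$ in
\eqref{eq:cov} gives
\[
 R_H(s,t)=c_H\int_0^\infty(1-\cos\lambda s)(1-\cos\lambda t)\lambda^{-2H-1}\,d\lambda .
\]
Use $R_H(ih,lh)=h^{2H}R_H(i,l)$ and fold the integral onto $(0,\pi)$ to get
\eqref{eq:gram}. Then \eqref{eq:TH} follows from $q_{i+1}-2q_i+q_{i-1}=2\cos i\lambda$.
\end{proof}

\begin{lemma}\label{le:spec}
Let $\ell(\lambda)=1+\log(\pi/\lambda)$. Uniformly in $H\in J$ and $\lambda\in(0,\pi]$,
\[
 c\lambda^{3-2H}\le f_H(\lambda)\le C\lambda^{3-2H},\qquad
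 |\partial_H^kf_H|\le C_k\,\ell^kf_H,\qquad |r_H(k)|\le C(1+|k|)^{-2}.
\]
The functions $\partial_H^kf_H$, for $k\ge0$ and $H\in J$, are linearly independent.
\end{lemma}

\begin{proof}
The difference $\zeta_H(\lambda)-\lambda^{-2H-1}$ is positive and smooth on $J\times[0,\pi]$,
and so is $(1-\cos\lambda)^2/\lambda^4$. This gives the first two bounds. Since $3-2H\ge1$,
it also shows that $\partial_\lambda f_H$ is uniformly bounded and of uniformly bounded
variation on $(0,\pi)$, and two integrations by parts give the third. A nontrivial linear
combination of the $\partial_H^kf_H$ at distinct points $a_i\in J$, divided by
$(1-\cos\lambda)^2$, has the form $\sum_i\lambda^{-2a_i-1}p_i(\log\lambda)+O(1)$ with
polynomials $p_i$ not all zero. This is unbounded as $\lambda\to0$.
\end{proof}

For $a\in J$ define
\begin{equation}\label{eq:info}
 \psi_k=\frac{\partial_H^kf_H}{k!\,f_H}\bigg|_{H=a},\qquad
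 I(a)=\min_{b_0,\dots,b_{K-1}}\frac1{2\pi}\int_0^\pi
 \Bigl(\psi_K+\sum_{k<K}b_k\psi_k\Bigr)^2d\lambda .
\end{equation}
By Lemma \ref{le:spec}, $I$ is positive and continuous on $J$. By the Leibniz rule it is
unchanged when $f_H$ is replaced by $\zeta_H$, so it does not depend on $h$.

\subsection{What the sample autocovariances determine}

\begin{lemma}\label{le:mom}
Let $\rho$ be a signed measure with at most $2m$ atoms.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\rho$ is carried by a fixed compact interval on which $\varphi$ is smooth, then
$|\int\varphi\,d\rho|\le C_\varphi\|\rho\|$.
\item There is an integer $n_0$, independent of $\rho$, such that
$\|\rho\|\le C\max_{0\le k\le n_0}|r_\rho(k)|$ whenever $\rho$ is carried by $J$. For each
$H\in J$ the vectors $(\partial_H^lr_H(k))_{0\le k\le n_0}$, $0\le l<2m$, are linearly
independent.
\end{enumerate}
\end{lemma}

\begin{proof}
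Take nodes $z_0,\dots,z_{2m-1}$ that include the atoms. Newton's interpolation formula gives
\begin{equation}\label{eq:newton}
 \int\varphi\,d\rho=\sum_{l=0}^{2m-1}a_l\,\varphi[z_0,\dots,z_l],\qquad
 a_l=\int\prod_{i<l}(t-z_i)\,\rho(dt).
\end{equation}
The $a_l$ and the moments are related by a bounded unitriangular matrix, so $\max_l|a_l|$
is comparable with $\|\rho\|$. Divided differences are bounded by derivatives, which
proves (i).

Now let $(z,a)$ range over the compact set $J^{2m}\times\{\max_l|a_l|=1\}$, repeated nodes
included. The sum in \eqref{eq:newton} is a combination of derivatives of $\varphi$ at the
nodes. It is not the zero functional, since it takes the value $a_l$ at
$\prod_{i<l}(t-z_i)$. Applied to $H\mapsto f_H$ it therefore yields a nonzero integrable
function of $\lambda$, by Lemma \ref{le:spec}, and some cosine coefficient of that function
is nonzero. Each coefficient is continuous in $(z,a)$. By compactness, for some $n_0$ the
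largest modulus of the coefficients of order at most $n_0$ is bounded away from zero. This
proves the inequality in (ii), and coincident nodes give the last assertion.
\end{proof}

Fix $n\ge n_0$. Let $\br_\rho=(r_\rho(k))_{0\le k\le n}$, let $\widehat\br$ have the
coordinates $N^{-1}\sum_{i=1}^{N-1-k}Z_iZ_{i+k}$, and put
\[
 \xi_N=\sqrt N\,\bigl(\sigma^{-2}\widehat\br-\br_\nu\bigr).
\]
With $\bg\in\R^{n+1}$ we associate the function $g(\lambda)=\sum_kg_k\cos k\lambda$.

\begin{lemma}\label{le:clt}
We have $\E|\xi_N|^2\le C_n$. Along any sequence of parameters with $\nu_N\to\delta_a$, the
variable $\bg^\top\xi_N$ is asymptotically centred normal with variance
$2\pi\int_0^\pi g^2f_a^2\,d\lambda$.
\end{lemma}

\begin{proof}
We may take $\sigma=1$. Then $\bg^\top\widehat\br=N^{-1}Z^\top BZ$, where $B$ is the banded
symmetric Toeplitz matrix with symbol $g$. By \eqref{eq:TH} and Lemma \ref{le:spec}, the bias
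is $O(1/N)$, and the covariance matrix of $Z$ is $T+T'$, where $T$ is Toeplitz with the
bounded symbol $\pi f_\nu$ and $T'$ has bounded Frobenius norm. The variance of
$\bg^\top\xi_N$ is thus $2N^{-1}\tr\bigl((BT)^2\bigr)+O(N^{-1/2})$. It is bounded, and
because the $r_H(k)$ are uniformly summable it tends to $2\pi\int_0^\pi g^2f_a^2$. After
centring, $\bg^\top\xi_N$ is a sum of independent centred $\chi^2_1$ variables with
weights $O(N^{-1/2})$, so Lyapunov's theorem applies.
\end{proof}

\subsection{What no statistic can distinguish}
We use two facts on orthogonal polynomials. For a positive integrable weight $w$ on
$(0,\pi)$, let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials in $\cos\lambda$ for
$w\,d\lambda$, and let $\kappa_N=N^{-1}w\sum_{i<N}\phi_i^2$. First, if $\log w$ is
integrable then $\kappa_N\to1/\pi$ almost everywhere \cite{MNT91}. Second, for the Jacobi
weight $w=\sin^p(\lambda/2)$ with $p\ge0$, the functions $w\phi_i^2$ are bounded uniformly
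in $i$ \cite{NEM94}. Since $\sum_{i<N}\phi_i^2(\lambda)$ is the maximum of
$q(\lambda)^2/\int q^2w$ over polynomials $q$ in $\cos\lambda$ of degree less than $N$, the
bound $\kappa_N\le C$ extends to weights comparable with such a Jacobi weight. By
Lemma \ref{le:spec}, both conclusions hold for $w=f_a$.

\begin{lemma}\label{le:test}
Let $a\in J$. Let $\rho_N^0,\rho_N^1$ be positive measures on $J$, with masses tending to $1$
and supports within $O(\eps)$ of $a$, such that
\[
 \sqrt N\int(H-a)^k\,d(\rho_N^1-\rho_N^0)\longrightarrow b_k,\qquad 0\le k\le K.
\]
Let $P_N^i$ be the centred Gaussian law with covariance \eqref{eq:gram} for
$\sigma^2\nu=\rho_N^i$. Then
\[
 \liminf_{N\to\infty}\int\min(dP_N^0,dP_N^1)\ge2\Phi(-D/2),\qquad
 D^2=\frac1{2\pi}\int_0^\pi\Bigl(\sum_{k\le K}b_k\psi_k\Bigr)^2d\lambda .
\]
\end{lemma}

\begin{proof}
Take $w=f_a$ and let $T_N(u)=(\int_0^\pi u\phi_k\phi_lf_a\,d\lambda)_{k,l<N}$. Passing from
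the basis $(q_i)$ to the basis $(\phi_i)$ turns the two covariance matrices into
$A_i=T_N(u_i)$, where $u_i=f_{\rho_N^i}/f_a$. The inequalities of Bessel and of
Cauchy--Schwarz give, respectively,
\[
 \|T_N(u)\|_{F}^2\le N\int_0^\pi u^2\kappa_N\,d\lambda,\qquad
 \|T_N(u)\|_{\mathrm{op}}\le\sup_{\lambda\ge N^{-2}}|u|+CN\int_0^{N^{-2}}|u|\,d\lambda .
\]
By Taylor's formula in $H$, Lemma \ref{le:spec} and $\sqrt N\eps^K=1$,
\[
 |u_i-1|\le o(1)+C\eps\,\ell\lambda^{-C\eps},\qquad
 \sqrt N(u_1-u_0)=\sum_{k\le K}\bigl(b_k+o(1)\bigr)\psi_k
 +O\bigl(\eps\,\ell^{K+1}\lambda^{-C\eps}\bigr).
\]
Hence $\|A_i-\mathrm{Id}\|_{\mathrm{op}}\to0$ and $\limsup\|A_1-A_0\|_F^2\le2D^2$.

Let $1+d_l$ be the eigenvalues of $A_0^{-1}A_1$. Then $\max_l|d_l|\to0$, and every
subsequence has a further subsequence along which $\sum_ld_l^2\to2D_1^2$ with
$0\le D_1\le D$. Under $P_N^0$ the log-likelihood ratio is
$\frac12\sum_l\bigl[d_lX_l^2/(1+d_l)-\log(1+d_l)\bigr]$, with independent standard normal
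$X_l$. It converges in law to a normal variable $U$ with mean $-D_1^2/2$ and variance
$D_1^2$, and $\E\min(1,e^U)=2\Phi(-D_1/2)\ge2\Phi(-D/2)$.
\end{proof}

\section{Configurations with equal moments}

\subsection{Equal weights}
A measure is \emph{uniform on $j$ points} if it equals $j^{-1}\sum_{r\le j}\delta_{z_r}$,
repetitions being allowed. For two probability measures $\nu,\nu'$ we write $F,F'$ for their
distribution functions and $W(\nu,\nu')$ for the uniform distance between their quantile
functions.

\begin{lemma}\label{le:sign}
Let $\nu,\nu'$ be finitely supported probability measures on $[0,1]$. If $F-F'$ has at most
$k-1$ sign changes, and $|F-F'|\ge m^{-2}$ on an interval of length $d$, then
$d^k\le C\|\nu-\nu'\|_k$.
\end{lemma}

\begin{proof}
Choose a monic polynomial $q$ of degree at most $k-1$, with roots in $[0,1]$, such that
$q(F-F')$ has constant sign. Integration by parts gives
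$\int_0^1|q|\,|F-F'|\le C\|\nu-\nu'\|_k$. The integral of $|q|$ over an interval of length
$d\le1$ is at least $cd^{\deg q+1}\ge cd^k$.
\end{proof}

\begin{lemma}\label{le:unif}
Let $\nu,\nu'$ be uniform on $j$ and $j'$ points of $[0,1]$, with $j\le j'\le m$. Then
\[
 W(\nu,\nu')^k\le C\|\nu-\nu'\|_k,\qquad\text{where $k=j$ if $j=j'$ and $k=2j$ if $j<j'$.}
\]
If $(j,j')=(m-1,m)$, then $W(\nu,\nu')$ can be replaced by the diameter of the union of the
supports.
\end{lemma}

\begin{proof}
We have $F\ne F'$ on an interval of length $W(\nu,\nu')$, and $|F-F'|\ge m^{-2}$ wherever
$F\ne F'$. By Lemma \ref{le:sign} it remains to count sign changes.

Let $j=j'$. If $F-F'$ has opposite signs at $s<t$, then $\max(F,F')$ grows by at least $1/j$
from $s$ to $t$. It is at least $1/j$ wherever $F\ne F'$, so there are at most $j-1$ sign
changes. Let $j<j'$. The function $F-F'$ is nonpositive before the first atom of $\nu$,
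nonincreasing between consecutive atoms of $\nu$, and nonnegative from the last one on. It
therefore has at most $2j-1$ sign changes.

Finally, a multiple of $1/(m-1)$ in $[0,1]$ is a multiple of $1/m$ only if it is $0$ or $1$.
So for $(j,j')=(m-1,m)$ we have $F\ne F'$ between the extreme points of the union of the
supports.
\end{proof}

\subsection{Weights that vanish at the boundary}
In the variable $x=1-H$ the measures of Model III take the form
\[
 \alpha_x=\frac{\sum_{r=1}^mx_r\delta_{x_r}}{\sum_{r=1}^mx_r},\qquad x\in[0,\infty)^m,
 \qquad\text{with }\alpha_0=\delta_0 .
\]

\begin{lemma}\label{le:bdry}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $x,x'\in[0,1]^m$, let $X$ be the largest of their $2m$ coordinates and let
$d=|\max_rx_r-\max_rx_r'|$. Then $Xd^{2m-2}\le C\|\alpha_x-\alpha_{x'}\|$.
\item At most two distinct measures $\alpha_x$ have the same moments up to order $2m-2$.
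\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume $d>0$. Dividing all coordinates by $X$ multiplies the left side by $X^{1-2m}$
and the right side by at most that factor. So we may take $X=\max_rx_r=1$. Put
$\delta=\|\alpha_x-\alpha_{x'}\|$. Since $\alpha_x(\{1\})\ge1/m$, the distribution functions
satisfy $|F-F'|\ge1/m$ on $(1-d,1)$. If $F-F'$ has at most $2m-3$ sign changes,
Lemma \ref{le:sign} gives $d^{2m-2}\le C\delta$.

Otherwise there are $2m$ distinct atoms $0<z_1<\dots<z_{2m}=1$, belonging alternately to the
two measures, and $z_{2m-1}=1-d$. Integrating $\prod_{i<2m}(t-z_i)$ against
$\alpha_x-\alpha_{x'}$ gives
\[
 m^{-1}(1-z_1)\,d^{2m-2}\le C\delta,
\]
which suffices if $z_1\le\frac12$. If $z_1>\frac12$, let $\nu$ and $\nu'$ be uniform on the
coordinates of $x$ and $x'$. Then $M_l(\nu)=M_{l-1}(\alpha_x)/M_{-1}(\alpha_x)$, and likewise
for $\nu'$. The denominators lie in $[1,2]$, and they differ by at most $C\delta$ by
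Lemma \ref{le:mom}(i) with $\varphi(t)=1/t$ on $[\frac12,1]$. Hence
$\|\nu-\nu'\|_m\le C\delta$, and Lemma \ref{le:unif} gives $d^{2m-2}\le d^m\le C\delta$.

(ii) Suppose that $\alpha_x\ne\alpha_{x'}$ have the same moments up to order $2m-2$. Their
difference then has at least $2m$ atoms, so each measure has $m$ distinct positive atoms.
Let $\mathcal L$ be their common integral on polynomials of degree at most $2m-2$, and let
$R$ be its monic orthogonal polynomial of degree $m-1$. The polynomials $P=\prod_r(t-x_r)$
and $Q=\prod_r(t-x'_r)$ are both $\mathcal L$-orthogonal to all polynomials of degree at
most $m-2$. Therefore $Q=P+uR$ for some $u\in\R$, and $\sum_rx_r'=s-u$, where $s=\sum_rx_r$.

For a polynomial $p$ of degree at most $m$ put $\mathcal A(p)=\mathcal L[(p(t)-p(0))/t]$.
Since $Q$ vanishes on the support of $\alpha_{x'}$ and $M_{-1}(\alpha_{x'})=m/(s-u)$,
\[
 0=\int\frac{Q(t)}t\,\alpha_{x'}(dt)=\mathcal A(Q)+\frac{m\,Q(0)}{s-u}.
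\]
Thus $u$ solves
\begin{equation}\label{eq:quad}
 (s-u)\bigl(\mathcal A(P)+u\mathcal A(R)\bigr)+m\bigl(P(0)+uR(0)\bigr)=0,
\end{equation}
an equation whose coefficients depend on $x$ alone. Gauss quadrature at the zeros $y_i>0$
of $R$, with weights $w_i>0$, gives $\mathcal A(R)=-R(0)\sum_iw_i/y_i\ne0$. So
\eqref{eq:quad} has degree two. The same computation with $x'=x$ shows that $u=0$ is a
root. There is at most one other root, and it determines $\alpha_{x'}$.
\end{proof}

\subsection{Nodes with prescribed weights}

\begin{lemma}\label{le:nodes}
Let $p\ge3$. Let $w_1,\dots,w_p$ have sum zero, and suppose that the partial sums
$w_1+\dots+w_i$, $1\le i<p$, are nonzero and alternate in sign. There is exactly one choice
of nodes $0=z_1<\dots<z_p=1$ such that $\sum_iw_iz_i^k=0$ for $0\le k\le p-2$.
\end{lemma}

\begin{proof}
For given nodes, the weights that annihilate the polynomials of degree at most $p-2$ form a
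line, spanned by $v_i=\prod_{l\ne i}(z_i-z_l)^{-1}$. The distribution function $F$ of
$\sum_iv_i\delta_{z_i}$ is a nonzero step function on $[0,1]$ with $p-1$ steps, orthogonal to
the polynomials of degree at most $p-3$. It must have $p-2$ sign changes. So we can
normalise $v$ in such a way that the steps have heights $(-1)^is_i$, with $s_i>0$ and
$\sum_is_i=1$. This defines a smooth map $z\mapsto s$ between two open simplices of
dimension $p-2$, and the lemma says that it is a bijection.

If its derivative vanishes in a direction $\dot z$, then $\dot v=0$, and
$\sum_{1<i<p}v_i\dot z_i\,q'(z_i)=0$ for all $q$ of degree at most $p-2$. This forces
$\dot z=0$, so the map is a local diffeomorphism. It is also proper. Indeed, if $s$ converged
in the open simplex while $z$ converged to a boundary point, the limit of $F$ would be a
nonzero function with at most $p-3$ sign changes and orthogonal to the polynomials of degree
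at most $p-3$, which is impossible. The map is therefore a covering of a simply connected
space by a connected one, hence a bijection.
\end{proof}

\subsection{Twins}
Let $\cK$ be the set of measures uniform on $m$ real points in Model I, the set of measures
uniform on at most $m$ real points in Model II, and the set of all $\alpha_x$ in Model III.
Write $\tp\alpha$ for the largest point of the support of $\alpha$. The elements of $\cK$
supported in a given compact interval form a compact set, on which $\tp$ is continuous.

We call $\alpha\ne\alpha'$ in $\cK$ \emph{twins} if $M_k(\alpha)=M_k(\alpha')$ for all $k<K$,
and we put
\begin{equation}\label{eq:G}
 G=\sup_{\alpha,\alpha'\text{ twins}}
 \frac{|\tp\alpha-\tp\alpha'|}{|M_K(\alpha)-M_K(\alpha')|^{1/K}} .
\end{equation}
The ratio is invariant under dilations, and in Models I and II under translations.

\begin{proposition}\label{pr:twins}
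For $\nu,\nu'\in\cV$ let $d=|\Hmin(\nu)-\Hmin(\nu')|$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item In all three models, $d^K\le C\|\nu-\nu'\|$ and $0<G<\infty$.
\item In Model III, and in Model II with $m\ge3$, every element of $\cK$ has at most one
twin, and two twins have $K+1$ distinct atoms between them. Moreover
\begin{equation}\label{eq:loc}
 X\,d^{K-1}\le C\|\nu-\nu'\|,
\end{equation}
where $X$ is the diameter of the union of the supports of $\nu$ and $\nu'$, to which the
point $1$ is added in Model III.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The inequality and the finiteness of $G$ follow from Lemmas \ref{le:unif} and
\ref{le:bdry}(i). The denominator in \eqref{eq:G} is nonzero by Lemma \ref{le:unif} in
Models I and II, and in Model III because $\alpha-\alpha'$ has at most $K+1$ atoms. It remains
to find twins with different tops.

In Model I take a monic polynomial $P$ with $m$ simple real roots. For small $u\ne0$ the
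roots of $P+u$ are real and differ from those of $P$. By Newton's identities they have the
same power sums up to order $m-1$.

In Model II apply Lemma \ref{le:nodes} with $p=2m-1$ to the weights
\begin{equation}\label{eq:wII}
 \tfrac1m,\ -\tfrac1{m-1},\ \tfrac1m,\ \dots,\ -\tfrac1{m-1},\ \tfrac1m .
\end{equation}
Their partial sums are $\frac{m-i}{m(m-1)}$ and $-\frac{i}{m(m-1)}$ in turn, for
$1\le i<m$. The uniform measures on the odd and on the even nodes are twins.

In Model III take $0<\eta<1/(m-1)$ and apply Lemma \ref{le:nodes} with $p=2m+1$ to
\begin{equation}\label{eq:wIII}
 m\eta,\ -(1+\eta),\ 1,\ \dots,\ -(1+\eta),\ 1 .
\end{equation}
The partial sums are $(m-i)\eta>0$ and $(m-i-1)\eta-1<0$ in turn, for $0\le i<m$. The first
node is $0$, so $x=(z_2,z_4,\dots,z_{2m})$ and $x'=(z_3,z_5,\dots,z_{2m+1})$ satisfy
\[
 (1+\eta)\sum_rx_r^k=\sum_r(x_r')^k,\qquad 1\le k\le2m-1 .
\]
Dividing by the identity for $k=1$ shows that $\alpha_x$ and $\alpha_{x'}$ are twins.

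(ii) In Model III, the uniqueness of the twin and \eqref{eq:loc} are Lemma \ref{le:bdry}. In
Model II with $m\ge3$, the exponent in Lemma \ref{le:unif} is at most $\max(m,2m-4)\le K-1$
unless $(j,j')=(m-1,m)$. So twins must have these two sizes, and three distinct measures
cannot be mutual twins. For these sizes $X^K\le C\|\nu-\nu'\|$, and for the others
$d^{K-1}\le C\|\nu-\nu'\|$. As $d\le X\le1$, both imply \eqref{eq:loc}. In both models
twins have at most $K+1$ atoms between them, and their difference needs $K+1$ atoms to
annihilate the polynomials of degree less than $K$.
\end{proof}

\begin{remark}\label{re:all}
In the setting of (ii) the construction gives all twins. By the first paragraph of the
proof of Lemma \ref{le:nodes}, the weights of $\alpha-\alpha'$ in Model II are \eqref{eq:wII}
up to sign. The pair is thus unique up to an affine map, and no supremum is needed in
\eqref{eq:G}. If $P$ and $Q$ are the monic polynomials vanishing at its $m$ and $m-1$ atoms,
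then $(P^{m-1},Q^m)$ is a Davenport--Zannier pair \cite{Zan95,PZ14} with real roots. In
Model III the same argument applies to $t^{-1}(\alpha-\alpha')(dt)$, completed to total mass
zero by an atom at $0$. It yields the weights \eqref{eq:wIII} up to a factor, so $G$ is a
supremum over the single number $\eta$.
\end{remark}

\section{Large-sample behaviour of the minimax risk}

Let
\[
 \mathcal R_N=\inf_{\widehat H}\sup_\theta\E_\theta|\widehat H-\Hmin| .
\]
Let $L_N(\gamma)$ be the infimum of the numbers $L$ for which some statistic $\widehat H$
satisfies $\Prob_\theta(\widehat H\le\Hmin\le\widehat H+L)\ge1-\gamma$ for all $\theta$.
Optimisers of continuous functions over compact sets are chosen measurably below.

\subsection{The three rates}

\begin{theorem}\label{th:rate}
Under Assumption \ref{as:main}, for all large $N$,
\[
 cN^{-1/(2K)}\le\mathcal R_N\le CN^{-1/(2K)} .
\]
In Models I and II the upper bound also holds for the estimation of $\nu$ in the
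distance $W$.
\end{theorem}

\begin{proof}
Let $(\widehat\sigma^2,\widehat\nu)$ minimise the Euclidean norm
$|\widehat\br-s\br_{\nu'}|$ over $s\ge0$ and $\nu'\in\cV$. Comparison with the true
parameter gives
$|\widehat\sigma^2\sigma^{-2}\br_{\widehat\nu}-\br_\nu|\le2|\xi_N|/\sqrt N$. Apply
Lemma \ref{le:mom}(ii) to $\widehat\sigma^2\sigma^{-2}\widehat\nu-\nu$, whose mass is
$\widehat\sigma^2\sigma^{-2}-1$. We obtain
\begin{equation}\label{eq:md}
 |\widehat\sigma^2\sigma^{-2}-1|+\|\widehat\nu-\nu\|\le C|\xi_N|/\sqrt N .
\end{equation}
By Proposition \ref{pr:twins}(i), the error of $\Hmin(\widehat\nu)$ is at most
$C\eps|\xi_N|^{1/K}$. In Models I and II, Lemma \ref{le:unif} gives the same bound for
$W(\widehat\nu,\nu)$. The upper bounds now follow from Lemma \ref{le:clt}.

For the lower bound take twins $\alpha,\alpha'$ from the proof of
Proposition \ref{pr:twins}(i), with $t=|\tp\alpha-\tp\alpha'|>0$. Let $a$ be an interior point
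of $J$ in Models I and II, and let $a=1$ in Model III. Let $\rho_N^0,\rho_N^1$ be the images
of $\alpha,\alpha'$ under $u\mapsto a-\eps u$. For large $N$ they are the measures
$\sigma^2\nu$ of two parameters of the model with $\mu=0$. Their smallest indices
$H^0,H^1$ differ by $t\eps$. Lemma \ref{le:test} applies, with $b_k=0$ for $k<K$, and every
estimator satisfies
\begin{equation}\label{eq:lecam}
 \max_{i=0,1}\E_i|\widehat H-H^i|\ge\tfrac12|H^0-H^1|\int\min(dP_N^0,dP_N^1).
\end{equation}
The right side is at least $c\eps$ for large $N$.
\end{proof}

\subsection{The exact constants}
Put $I_*=\min_{a\in J}I(a)$ in Model II and $I_*=I(1)$ in Model III, with $I$ as in
\eqref{eq:info}, and let
\[
 \Lambda=G\,(4/I_*)^{1/(2K)} .
\]

\begin{theorem}\label{th:sharp}
Let Assumption \ref{as:main} hold, either in Model III or in Model II with $m\ge3$. Then
\[
 \lim_{N\to\infty}N^{1/(2K)}\,\mathcal R_N=\Lambda\max_{z>0}z^{1/K}\Phi(-z)
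\]
and, for $0<\gamma<\frac12$,
\[
 \lim_{N\to\infty}N^{1/(2K)}L_N(\gamma)=\Lambda\,\bigl(\Phi^{-1}(1-\gamma)\bigr)^{1/K}.
\]
The lower bounds remain valid if $\mu$ is known.
\end{theorem}

\begin{proof}
\emph{Step 1: lower bounds.} Take twins $\alpha,\alpha'$ whose ratio in \eqref{eq:G} is
$G_1>0$, and dilate them so that their tops differ by a given $t>0$. Choose $a$ as in the
previous proof. Put $b_K=(-1)^KM_K(\alpha'-\alpha)$, so that $|b_K|=(t/G_1)^K$. Let
$b_0,\dots,b_{K-1}$ be $b_K$ times the minimising coefficients in \eqref{eq:info}.

There are positive multiples $\alpha_N,\alpha_N'$ of elements of $\cK$, whose atoms and
weights converge to those of $\alpha,\alpha'$, such that
\[
 M_k(\alpha_N'-\alpha_N)=(-1)^kb_k\eps^{K-k},\qquad 0\le k<K .
\]
The right sides tend to zero, so by the implicit function theorem it is enough to check that
the left sides have a surjective derivative at $(\alpha,\alpha')$. In Model II we vary the
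total mass of one measure, which changes $M_0$, and the $K+1$ distinct atoms $z$. Each atom
contributes a nonzero multiple of $(kz^{k-1})_{0\le k<K}$, and these vectors span the
remaining $K-1$ coordinates. In Model III we vary the $K+1$ distinct atoms in
$s^{-1}\sum_rx_r\delta_{x_r}$ and $(s')^{-1}\sum_rx'_r\delta_{x'_r}$, keeping the
normalising constants $s,s'$ fixed. Each atom $z$ contributes a nonzero multiple of
$((k+1)z^k)_{0\le k<K}$, and these vectors span $\R^K$.

The images of $\alpha_N,\alpha_N'$ under $u\mapsto a-\eps u$ correspond to two parameters of
the model with $\mu=0$, whose smallest indices differ by $(t+o(1))\eps$. They satisfy
Lemma \ref{le:test} with
\[
 D/2=|b_K|\sqrt{I(a)}/2=(t/\Lambda_1)^K,\qquad \Lambda_1=G_1\bigl(4/I(a)\bigr)^{1/(2K)} .
\]
By \eqref{eq:lecam}, $\liminf\mathcal R_N/\eps\ge t\,\Phi(-(t/\Lambda_1)^K)$. An interval
shorter than the distance between the two smallest indices misses one of them, so it can have
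level $1-\gamma$ only if $2\gamma\ge\int\min(dP_N^0,dP_N^1)$. Hence
$\liminf L_N(\gamma)/\eps\ge t$ whenever $\Phi(-(t/\Lambda_1)^K)>\gamma$. Optimising over $t$
and letting $\Lambda_1$ approach $\Lambda$ gives both lower bounds.

\smallskip
\emph{Step 2: an efficient contrast.} For $n\ge n_0$ and $a\in J$, let $\bg_a$ minimise
$2\pi\int_0^\pi g^2f_a^2\,d\lambda$ over the vectors $\bg\in\R^{n+1}$ that satisfy
\[
 \int_0^\pi gf_a\psi_k\,d\lambda=0\quad(k<K),\qquad \int_0^\pi gf_a\psi_K\,d\lambda=1,
\]
and let $V_n(a)$ be the minimum. The constraints are independent by
Lemma \ref{le:mom}(ii), so $\bg_a$ and $V_n(a)$ are continuous in $a$. By Taylor's formula,
uniformly in $a$,
\begin{equation}\label{eq:contrast}
 \bg_a^\top\br_{\delta_H}=(H-a)^K+O(|H-a|^{K+1}).
\end{equation}
If $gf_a$ is replaced by an arbitrary element of $L^2(0,\pi)$, the minimum is $1/I(a)$.
Since $f_a$ is bounded and positive, the functions $gf_a$, with $n$ unrestricted, are dense in
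$L^2(0,\pi)$. So $V_n(a)\downarrow1/I(a)$, uniformly in $a$ by Dini's theorem. Put
$V_n=\max_aV_n(a)$ in Model II and $V_n=V_n(1)$ in Model III. Then
$\Lambda_n=G(4V_n)^{1/(2K)}\to\Lambda$.

\smallskip
\emph{Step 3: the estimator.} Fix $n\ge n_0$ and $A\ge1$, and let
$(\widehat\sigma^2,\widehat\nu)$ be as in the previous proof. Call $\nu'\in\cV$ a
\emph{candidate} if, for some $s\ge0$,
\[
 |\widehat\br-s\br_{\nu'}|\le|\widehat\br-\widehat\sigma^2\br_{\widehat\nu}|
 +A\widehat\sigma^2/\sqrt N .
\]
The candidates form a nonempty compact set. Let $\nu^-$ and $\nu^+$ be candidates with the
least and the greatest value of $\Hmin$. With $\widehat a=\Hmin(\widehat\nu)$, select the one
for which
\[
 \bigl|\bg_{\widehat a}^\top\bigl(\widehat\br-\widehat\sigma^2\br_{\nu^\pm}\bigr)\bigr|
\]
is smaller, and let $\widetilde H$ be its smallest index. Put
$e_N=|\widetilde H-\Hmin|/\eps$.

The argument for \eqref{eq:md} shows that, for $N\ge A^2$, every candidate satisfies
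\begin{equation}\label{eq:cand}
 \|\nu'-\nu\|\le C_1(A+|\xi_N|)/\sqrt N,
\end{equation}
with $C_1$ independent of $A$. So $e_N\le C(A+|\xi_N|)^{1/K}$. Let
$\Omega_N=\{|\xi_N|\le A/2\}$. By Lemma \ref{le:clt},
\begin{equation}\label{eq:tail}
 \Prob(\Omega_N^c)+\E[e_N;\Omega_N^c]\le C_n/A .
\end{equation}
On $\Omega_N$, for large $N$, we have $\widehat\sigma^2\ge\sigma^2/2$, and so the true
measure is a candidate.

\smallskip
\emph{Step 4: reduction to two points.} Consider any sequence of parameters, with measures
$\nu_N$. It is enough to bound the risks along a further subsequence of any given
subsequence. Let $\mathcal B_N$ be the deterministic set of those $\nu'\in\cV$ for which
$\|\nu'-\nu_N\|\le2C_1A/\sqrt N$. By \eqref{eq:cand} it contains all candidates on
$\Omega_N$. Put $a_N=\Hmin(\nu_N)$ in Model II and $a_N=1$ in Model III. By
Proposition \ref{pr:twins}(i) we may assume that
\[
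 a_N\to a,\qquad
 \eps^{-1}\max_{\nu'\in\mathcal B_N}|\Hmin(\nu')-\Hmin(\nu_N)|\to t<\infty .
\]
Then $e_N\le t+o(1)$ on $\Omega_N$. Fix $\tau>0$ and let $E_N=\Omega_N\cap\{e_N>\tau\}$. We
claim that
\begin{equation}\label{eq:claim}
 \limsup\Prob(E_N)\le\Phi\bigl(-(t/\Lambda_n)^K\bigr),\qquad
 \frac{\Hmin(\nu^+)-\Hmin(\nu^-)}{\eps}\to t\quad\text{uniformly on }E_N .
\end{equation}
If $t=0$, then $E_N$ is eventually empty. Let $t>0$.

Write $S_N\nu'\in\cK$ for the image of $\nu'$ under $H\mapsto(a_N-H)/\eps$. By
\eqref{eq:loc}, applied to $\nu_N$ and a maximiser in $\mathcal B_N$, the measures
$S_N\nu_N$ have uniformly bounded supports. We may assume that they converge to some
$\alpha\in\cK$. In particular $\nu_N\to\delta_a$. For $\nu'\in\mathcal B_N$ and $k<K$,
\begin{equation}\label{eq:low}
 M_k(S_N\nu'-S_N\nu_N)=O(\eps^{K-k})\to0 .
\end{equation}
Suppose that $\nu'_N\in\mathcal B_N$ and that $|\Hmin(\nu'_N)-\Hmin(\nu_N)|/\eps$ stays away
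from zero. By \eqref{eq:loc} the supports of $S_N\nu_N'$ are bounded, and by \eqref{eq:low}
every limit point is a twin of $\alpha$. By Proposition \ref{pr:twins}(ii) there is only one
twin, say $\alpha^*$, so $S_N\nu_N'\to\alpha^*$. Taking the maximisers for $\nu_N'$ shows that
$\alpha^*$ exists and that $|\tp\alpha^*-\tp\alpha|=t$. Therefore
$\Delta=(-1)^KM_K(\alpha^*-\alpha)$ satisfies $|\Delta|\ge(t/G)^K$.

Now pick an arbitrary outcome in each nonempty $E_N$; this makes the limits below uniform on
$E_N$. Let $\nu'_N$ be the selected one of $\nu^\pm$ and $\nu_N''$ the other. We have just seen
that $S_N\nu'_N\to\alpha^*$. Since the true measure is a candidate, $\Hmin(\nu_N)$ lies between
$\Hmin(\nu_N')$ and $\Hmin(\nu_N'')$, and these two values differ by more than $\tau\eps$. By
\eqref{eq:loc} for this pair, the supports of $S_N\nu_N''$ are bounded. By \eqref{eq:low} each
limit point is $\alpha$ or $\alpha^*$, and its top differs from that of $\alpha^*$ by at
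least $\tau$. Hence $S_N\nu_N''\to\alpha$. This proves the second part of \eqref{eq:claim}.

Since $\widehat a=a_N+O(\eps)$, formulas \eqref{eq:contrast} and \eqref{eq:low} give
\[
 \sqrt N\,\bg_{\widehat a}^\top(\br_{\nu_N'}-\br_{\nu_N})\to\Delta,\qquad
 \sqrt N\,\bg_{\widehat a}^\top(\br_{\nu_N''}-\br_{\nu_N})\to0,\qquad
 \bg_{\widehat a}^\top\br_{\nu_N}=O(N^{-1/2}).
\]
The last bound, \eqref{eq:md} and the continuity of $\bg_a$ yield
\[
 \sqrt N\,\bg_{\widehat a}^\top\bigl(\widehat\sigma^{-2}\widehat\br-\br_{\nu_N}\bigr)
 =\bg_a^\top\xi_N+o(1).
\]
The selection of $\nu_N'$ therefore implies
$|\bg_a^\top\xi_N-\Delta|\le|\bg_a^\top\xi_N|+o(1)$, that is,
\[
 \operatorname{sgn}(\Delta)\,\bg_a^\top\xi_N\ge|\Delta|/2-o(1).
\]
By Lemma \ref{le:clt} the probability of this event tends to
$\Phi\bigl(-|\Delta|/(2\sqrt{V_n(a)})\bigr)\le\Phi(-(t/\Lambda_n)^K)$. This completes the
proof of \eqref{eq:claim}.

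\smallskip
\emph{Step 5: upper bounds.} We have $\E[e_N;\Omega_N]\le\tau+(t+o(1))\Prob(E_N)$. Since
$\tau$ is arbitrary, \eqref{eq:tail} and \eqref{eq:claim} give
\[
 \limsup\mathcal R_N/\eps\le\sup_{t>0}t\,\Phi\bigl(-(t/\Lambda_n)^K\bigr)+C_n/A
 =\Lambda_n\max_{z>0}z^{1/K}\Phi(-z)+C_n/A .
\]
Let $A\to\infty$ and then $n\to\infty$.

For the interval, let $L>\Lambda(\Phi^{-1}(1-\gamma))^{1/K}$. Choose $n$ and then $A$ so that
$\Phi(-(L/\Lambda_n)^K)+C_n/A<\gamma$. If $\Hmin(\nu^+)-\Hmin(\nu^-)\le L\eps$, report the
interval of length $L\eps$ that starts at $\Hmin(\nu^-)$. Otherwise report the interval of
that length centred at $\widetilde H$. For large $N$, a failure on $\Omega_N$ requires both
$\Hmin(\nu^+)-\Hmin(\nu^-)>L\eps$ and $e_N>L/2$. By \eqref{eq:claim} with $\tau=L/2$, this is
eventually impossible if $t<L$, and has limiting probability at most
$\Phi(-(L/\Lambda_n)^K)$ if $t\ge L$. With \eqref{eq:tail}, the interval has level $1-\gamma$
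for all large $N$, so $\limsup L_N(\gamma)/\eps\le L$.
\end{proof}

\subsection{The largest index and the scale}

\begin{proposition}\label{pr:imposs}
In Model III, with $\Hmax=\max_rH_r$, we have for every $N$
\[
 \inf_{\widehat H}\sup_\theta\E_\theta|\widehat H-\Hmax|=\frac{1-H_-}2,\qquad
 \inf_{\widehat\beta}\sup_\theta\E_\theta\bigl|\log\widehat\beta^{\,2}-\log\beta^2\bigr|
 \ge\frac{\log m}2 .
\]
\end{proposition}

\begin{proof}
Fix $a\in(H_-,1)$ and $\mu=0$. Compare the indices $(a,\dots,a)$ and the scale $1$ with the
indices $(a,H,\dots,H)$ and the scale $\sqrt m$. As $H\to1$ we have $R_H\to0$, so the second
covariance matrix tends to the first, which is nonsingular by \eqref{eq:gram}. The laws then
converge in total variation. Apply the two-point bound \eqref{eq:lecam} to the two targets
and let $a\to H_-$. The constant estimator $(1+H_-)/2$ attains the first bound.
\end{proof}

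\section{Two examples}

\subsection{At most three components}
In Model II with $m=3$ we have $K=4$. The twins are the uniform measures on $\{-1,0,1\}$ and
on $\{\pm\sqrt{2/3}\}$, with fourth moments $2/3$ and $4/9$. The rate is $N^{-1/8}$, and by
Remark \ref{re:all}
\[
 G=\bigl(1-\sqrt{2/3}\,\bigr)\,(9/2)^{1/4}.
\]
The least favourable shape is thus an arithmetic progression. The vector $(0.65,0.75,0.85)$
of the simulations in \cite{AMA26} has this shape. Its twin has the two indices
$0.75\pm0.1\sqrt{2/3}$, about $0.668$ and $0.832$, and the scale $\beta\sqrt{3/2}$. When the
two covariance functions are expanded in $H$ about $0.75$, they agree through the third
order.

\subsection{Two components on the full range}
In Model III with $m=2$ we have $K=3$ and the rate is $N^{-1/6}$. Normalise $\alpha_x$ to have
mean $1$, with atoms $1-p$ and $1+q$ and variance $v=pq$. Its weights are proportional to
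its atoms exactly when $p-q=p^2+q^2$, that is, when $y=p-q$ solves $y^2-y+2v=0$. The two
roots $y=(1\pm s)/2$, where $s=\sqrt{1-8v}\in(0,1)$, give the twins. The third central moment
is $-vy$ and $2q=\sqrt{2y-y^2}-y$. Hence
\[
 G=\max_{0<s<1}\frac{2s+\sqrt{4-(1+s)^2}-\sqrt{4-(1-s)^2}}{2\,(s-s^3)^{1/3}} .
\]

\section{Discussion and concluding remarks}

A common scale gives the rate $N^{-1/(2m)}$ when the number of components is known and the
indices are bounded away from $1$. Dropping either condition removes all or most of the gain
over the exponent of mixtures with free weights. For three components the exponents in
Models I, II and III are $1/6$, $1/8$ and $1/10$.

Three points help to interpret this. First, the slow rates are not caused by the exact
nonidentifiability of repeated indices noted in \cite{AMA26}. All the parameters in the
lower bounds of Theorems \ref{th:rate} and \ref{th:sharp} have distinct indices. The rates
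are worst-case rates, produced by clusters of width $N^{-1/(2K)}$, and they are compatible
with $N^{-1/2}$ results for separated indices such as those of \cite{AM26}.

Second, the loss in Model III comes from the normalisation \eqref{eq:cov}, under which a
component fades as its index tends to $1$. This supplies the extra node at the origin in
\eqref{eq:wIII}. Dividing each component by $(2-2^{2H-1})^{1/2}$, its standard deviation at
time $1$, defines a different common-scale model. Since $c_H/(2-2^{2H-1})$ is smooth and
positive on $[H_-,1]$, the proof for Model I applies to it with $J=[H_-,1]$ and gives the
rate $N^{-1/(2m)}$ on the whole range.

Third, the constants are computable because each configuration has at most one twin. In
Model I a configuration of distinct points has a continuum of twins, the root sets of $P+u$.
Our argument gives only the rate there, and the same holds in Model II with $m=2$. The
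constants in these cases remain open, as does the corresponding theory for a mesh that
shrinks with $N$.

\begin{thebibliography}{99}

\bibitem{AM26}
A.~Al-Harby and E.~Mliki,
\emph{Plug-in inference for multi-mixed fractional Brownian motion with drift and unknown
Hurst indices}, arXiv:2609.16976 (2026).

\bibitem{AMA26}
A.~Al-Harby, E.~Mliki, and M.~Al-Ohali,
\emph{Exact maximum likelihood inference for drifted multi-sub-fractional Brownian motion at
discrete observation}, arXiv:2609.22617 (2026).

\bibitem{BGT04}
T.~Bojdecki, L.~G. Gorostiza, and A.~Talarczyk,
\emph{Sub-fractional Brownian motion and its relation to occupation times},
Statist.\ Probab.\ Lett.\ \textbf{69} (2004), 405--419.

\bibitem{CDM25}
C.~H. Chong, T.~Delerue, and F.~Mies,
\emph{Rate-optimal estimation of mixed semimartingales},
Ann.\ Statist.\ \textbf{53} (2025), no.~1.

\bibitem{Dah89}
R.~Dahlhaus,
\emph{Efficient parameter estimation for self-similar processes},
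Ann.\ Statist.\ \textbf{17} (1989), 1749--1766.

\bibitem{DL91}
D.~L. Donoho and R.~C. Liu,
\emph{Geometrizing rates of convergence, II},
Ann.\ Statist.\ \textbf{19} (1991), 633--667.

\bibitem{GN26}
\'E.~Gassiat and Z.~Naulet,
\emph{Minimax estimation of the order of separated Gaussian location mixtures},
arXiv:2612.04129 (2026).

\bibitem{HK18}
P.~Heinrich and J.~Kahn,
\emph{Strong identifiability and optimal minimax rates for finite mixture estimation},
Ann.\ Statist.\ \textbf{46} (2018), 2844--2870.

\bibitem{HMLM25}
S.~Hundrieser, T.~Manole, D.~Litskevich, and A.~Munk,
\emph{Local Poisson deconvolution for discrete signals}, arXiv:2508.00824 (2025).

\bibitem{KS66}
S.~Karlin and W.~J. Studden,
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics},
Interscience, New York, 1966.

\bibitem{MNT91}
A.~M\'at\'e, P.~Nevai, and V.~Totik,
\emph{Szeg\H{o}'s extremum problem on the unit circle},
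Ann.\ of Math.\ (2) \textbf{134} (1991), 433--453.

\bibitem{NEM94}
P.~Nevai, T.~Erd\'elyi, and A.~P. Magnus,
\emph{Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials},
SIAM J.\ Math.\ Anal.\ \textbf{25} (1994), 602--614.

\bibitem{PZ14}
F.~Pakovich and A.~K. Zvonkin,
\emph{Minimum degree of the difference of two polynomials over $\mathbb Q$, and weighted plane
trees}, Selecta Math.\ (N.S.) \textbf{20} (2014), 1003--1065.

\bibitem{RY24}
K.~Ralchenko and M.~Yakovliev,
\emph{Parameter estimation for fractional mixed fractional Brownian motion based on discrete
observations}, Mod.\ Stoch.\ Theory Appl.\ \textbf{11} (2024), 1--29.

\bibitem{WY20}
Y.~Wu and P.~Yang,
\emph{Optimal estimation of Gaussian mixtures via denoised method of moments},
Ann.\ Statist.\ \textbf{48} (2020), 1981--2007.

\bibitem{Zan95}
U.~Zannier,
\emph{On Davenport's bound for the degree of $f^3-g^2$ and Riemann's existence theorem},
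Acta Arith.\ \textbf{71} (1995), 107--137.

\end{thebibliography}
\end{document}
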